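\documentclass[oneside,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\numb}{\boldsymbol{r}}
\newcommand{\Act}{\boldsymbol{\Phi}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\afix}{\mathrm{AttrFix}}
\newcommand{\sfix}{\mathrm{StblFix}}
\newcommand{\conn}{\mathcal{C}}
\newcommand{\Mf}{M_{\mathrm{fix}}}
\newcommand{\Ma}{M_{\mathrm{att}}}
\newcommand{\hi}{\boldsymbol{h}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
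\newcommand{\Jac}{\boldsymbol{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Bottlenecks and Attractive Fixed Points in\\ Iterated PWL Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many fixed points, and how many attractive ones, a network with piecewise linear (PWL) activation can have, given its widths and the ranks of its $L$ weight matrices. Let $\rho$ be the smallest rank. Improving a theorem of Beise \cite{beise}, we show that every layer contributes to the number of fixed points at most like a hyperplane arrangement in dimension $\rho$. For attractive, and hence for stable, fixed points this dimension drops to $\rho-1$ in all layers outside a single stretch between consecutive bottlenecks. Constructions show that both bounds are optimal for every architecture up to a factor $C^{\rho L}$, with $C$ absolute. If all widths equal $\rho$, the second bound may be off by one further factor $k$, the number of breakpoints of the activation.
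\end{abstract}

\section{Introduction}

Bounds on the number of linear regions \cite{montufar14,raghu,montufar17,serra,hinz} limit the number of isolated fixed points of a network with piecewise linear \textbf{(PWL)} activation. Consider $L$ layers of widths $n_\nu$ and an activation with $k$ breakpoints. Beise \cite[Theorem 4.4]{beise} bounds both the number of stable fixed points and the number of components of the fixed point set by
\begin{equation}\label{eq:old}
 \prod_{\nu=1}^L \numb_{d_\nu}(n_\nu,k),\qquad\text{where}\quad \numb_j(n,k):=\sum_{i=0}^j\binom ni k^i
\end{equation}
and $d_\nu$ is the least rank among the first $\nu$ weight matrices. He also gives a one-dimensional example with exponentially many stable fixed points.

We lower the indices $d_\nu$ in two steps (Theorem~\ref{th:upper}). First, all of them can be replaced by the least rank $\rho$ in the whole network. Second, and this is the main point, for attractive fixed points they can be replaced by $\rho-1$ outside one block of layers. For example, compositions of $L$ one-hidden-layer ReLU maps of $\R^\rho$ of width $n$ can have of order $n^{\rho L}$ isolated fixed points, for fixed $\rho$ and $L$. We show that their maximal number of attractive fixed points has order exactly $n^{(\rho-1)L+1}$. A count of all linear regions cannot detect this difference. Our lower bounds (Theorems~\ref{th:lower} and~\ref{th:stable}) cover all widths and ranks.

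For a single low-rank layer, the reduction to dimension $\rho$ appears in Pals et al.\ \cite{pals}. For threshold-linear networks, an index argument saves a factor of about two for stable fixed points \cite{curto}, whereas our saving can be exponential in the depth. Random, rather than extremal, autoencoders are studied in \cite{berlyand}. The second step adapts an idea from dynamics in one variable, due to Fatou and Julia and, on intervals, to Singer: attracting cycles can be counted through the critical points that they attract \cite{milnor,singer}. Our constructions build on saw-tooth functions \cite{montufar14,telgarsky} and on the bypass connection in Beise's example.

\section{Preliminaries}

We mostly keep the notation of \cite{beise}. The Euclidean and the spectral norm are both written $\Vert\cdot\Vert$, and $\conn(M)$ is the set of connected components of $M$.

Let $f:\R^d\to\R^d$ be continuous, with fixed point set $\fix(f)$ and iterates $f^{\circ j}$. A fixed point $\bx^*$ is \textbf{attractive} if $f^{\circ j}(\bx)\to\bx^*$ for all $\bx$ near $\bx^*$. It is \textbf{stable} if $f$ is differentiable near $\bx^*$ and the Jacobian satisfies $\Vert\Jac_f(\bx^*)\Vert<1$. These points form the sets $\afix(f)\supset\sfix(f)$. Every attractive fixed point is isolated in $\fix(f)$.

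The activation $\phi:\R\to\R$ is continuous and piecewise affine, with $k\ge1$ breakpoints $b_1<\dots<b_k$, and $\Act$ applies $\phi$ to every coordinate. The \textbf{zigzag} $\zeta_k$ is the activation with $\zeta_k(0)=0$, breakpoints $1,\dots,k$, and slopes $1,-1,1,\dots$ from left to right. A \textbf{network} is a map
\begin{equation}\label{eq:net}
 f=\hi_L\circ\dots\circ\hi_1,\qquad \hi_\nu(\bx)=\Act(\bW_\nu\bx+\bu_\nu),\qquad \bW_\nu\in\R^{n_\nu\times n_{\nu-1}},
\end{equation}
with $n_0=n_L=d$. We call $\bW_\nu\bx+\bu_\nu$ the \textbf{pre-activation} of layer $\nu$. The \textbf{architecture} consists of the widths $n_\nu$ and the ranks $\rho_\nu$ of the $\bW_\nu$, and
\[
 \rho:=\min\{\rho_1,\dots,\rho_L\}.
\]
Since $f$ is constant if $\rho=0$, we assume $1\le\rho_\nu\le\min\{n_{\nu-1},n_\nu\}$.

\section{Parallel Hyperplanes and Activation Patterns}

Every neuron gives rise to $k$ parallel hyperplanes. Fixed points may lie on them, so we work with half-open cells.

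\begin{definition}
Put $I_0=(-\infty,b_1]$, $I_i=(b_i,b_{i+1}]$ for $0<i<k$, and $I_k=(b_k,\infty)$. The \textbf{pattern} of a vector records, for each coordinate, the interval $I_i$ containing it. The pattern of an input to a sequence of layers consists of the patterns of all its pre-activations.
\end{definition}

By Pascal's rule, for $n,j\ge1$,
\begin{equation}\label{eq:rec}
 \numb_j(n,k)=\numb_j(n-1,k)+k\,\numb_{j-1}(n-1,k).
\end{equation}
Moreover, $\numb_j(1,k)=k+1$ and $\numb_1(n,k)=kn+1$, so these are the region counts of \cite[Proposition 3.2]{beise}. The next lemma is the usual counting argument \cite{montufar17,serra,beise}, without any assumption of general position.

\begin{lemma}\label{lem:count}
Let $E$ be an affine subspace of dimension at most $j$.
\begin{enumerate}
\item If $E\subset\R^n$, its points have at most $\numb_j(n,k)$ patterns, and at most $\numb_j(n-1,k)$ if some coordinate is constant on $E$.
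\item As inputs to a sequence of layers of widths $m_1,\dots,m_s$, the points of $E$ have at most $\prod_i\numb_j(m_i,k)$ patterns. The points with a given pattern form a convex set on which the composition of the layers is affine.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

\section{Bottlenecks and Fixed Points of Multi-Layer Neural Networks}

When $f$ is iterated, layer $1$ follows layer $L$. We therefore place the layers on a cycle and read their indices modulo $L$.

\begin{definition}
Layer $\nu$ is a \textbf{bottleneck} if $\rho_\nu=\rho$. A \textbf{block} consists of a bottleneck and the layers after it, up to but excluding the next bottleneck on the cycle. We write $R_\nu$ for the set of layers that precede $\nu$ within its block.
\end{definition}

The blocks partition the layers. If there is only one bottleneck, there is only one block. If all ranks agree, each layer is a block and every $R_\nu$ is empty.

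\begin{theorem}\label{th:upper}
Every network \eqref{eq:net} satisfies
\begin{equation}\label{eq:up1}
 |\sfix(f)|\le|\afix(f)|\le|\conn(\fix(f))|\le\prod_{\nu=1}^L\numb_{\rho}(n_\nu,k)
\end{equation}
and
\begin{equation}\label{eq:up2}
 |\afix(f)|\le \Sigma:=2k\sum_{\nu=1}^L n_\nu\,\numb_{\rho-1}(n_\nu-1,k)
 \prod_{\mu\in R_\nu}\numb_\rho(n_\mu,k)\prod_{\mu\notin R_\nu\cup\{\nu\}}\numb_{\rho-1}(n_\mu,k).
\end{equation}
\end{theorem}
\begin{proof}
For \eqref{eq:up1} we open the cycle at a bottleneck. For \eqref{eq:up2} we show that the pattern of an attractive fixed point also occurs on one of a short list of hyperplanes in $\R^\rho$, and then count patterns on these hyperplanes. The full argument is in Section~\ref{sec:proofs}.
\end{proof}

As $\rho\le d_\nu$, the bound \eqref{eq:up1} never exceeds \eqref{eq:old}, and it is strictly smaller if $\rho_1>\rho$. To display the size of both new bounds, put
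\[
 w_\nu:=\frac{kn_\nu}{\rho}\ge k,\qquad
 \Mf:=\prod_{\nu=1}^L w_\nu^{\rho},\qquad
 \Ma:=\Big(\prod_{\nu=1}^L w_\nu^{\rho-1}\Big)\max_{B\text{ a block}}\ \prod_{\nu\in B}w_\nu .
\]

\begin{corollary}\label{cor:order}
Every network satisfies $|\conn(\fix(f))|\le 3^{\rho L}\Mf$ and $|\afix(f)|\le 6^{\rho L}\Ma$.
\end{corollary}
\begin{proof}
We have $\numb_j(n_\nu,k)\le w_\nu^j\sum_i\binom{n_\nu}{i}(\rho/n_\nu)^i\le \mathrm{e}^\rho w_\nu^j$, which gives the first claim. Furthermore,
\[
 kn\,\numb_{\rho-1}(n-1,k)=\sum_{i\le\rho}i\binom nik^i\le\rho\,\numb_\rho(n,k).
\]
Hence $\Sigma\le2\rho L\,\mathrm{e}^{\rho L}\Ma\le(2\mathrm{e})^{\rho L}\Ma$.
\end{proof}

Both orders of magnitude are attained. Let $M^*:=\Ma$, except that $M^*:=\Ma/k$ if all widths equal $\rho$.

\begin{theorem}\label{th:lower}
Fix an architecture and an activation $\phi$. Assume one of the following:
\begin{enumerate}
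\item[(i)] $k=1$;
\item[(ii)] $\phi=\zeta_k$;
\item[(iii)] $n_\nu>3\rho$ for all $\nu$.
\end{enumerate}
Then some network with this architecture and activation has at least $6^{-\rho L}\Mf$ isolated fixed points, and some such network has at least $12^{-\rho L}M^*$ attractive fixed points.
\end{theorem}
\begin{proof}
This is derived from Proposition~\ref{prop:build} in Section~\ref{sec:proofs}.
\end{proof}

For constant width, \eqref{eq:old} is exact for fixed points, yet exponentially too large for stable ones.

\begin{corollary}\label{cor:const}
If all widths equal $d$, then
\[
 |\afix(f)|\le 2kdL\,(k+1)^{d-1}\big((k+1)^d-k^d\big)^{L-1}\le 2kL\,d^L(k+1)^{(d-1)L}.
\]
For $\phi=\zeta_k$ there are such networks with, respectively, $(k+1)^{dL}$ isolated fixed points, at least $\frac12(k+1)^{(d-1)L}$ attractive ones, and at least $16^{-d}(k+1)^{(d-1)(L-1)}$ stable ones.
\end{corollary}
\begin{proof}
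Note that $\numb_{d-1}(d-1,k)=(k+1)^{d-1}$ and $\numb_{d-1}(d,k)=(k+1)^d-k^d\le d(k+1)^{d-1}$. Apply \eqref{eq:up2} if $\rho=d$, and \eqref{eq:up1} otherwise. The examples come from Lemma~\ref{lem:folds}(ii) and Proposition~\ref{prop:build} below, with $B=\emptyset$ and $p_\nu=k+1$.
\end{proof}

For $d=1$ there are thus at most $2kL$ attractive fixed points. Exponential growth, as in \cite[Theorem 4.5]{beise}, needs additional width.

An iterate of $f$ has many blocks even if $f$ has only one. Applying \eqref{eq:up2} to the $pL$ layers of $f^{\circ p}$ gives a bound on attractive periodic points.

\begin{corollary}
For all $p\ge1$,
\[
 |\afix(f^{\circ p})|\le p\,\Sigma\,\prod_{\nu=1}^L\numb_{\rho-1}(n_\nu,k)^{p-1}.
\]
\end{corollary}

The total over all periods can be infinite, already for PWL maps of the plane \cite{simpson}.

\section{Networks with Many Stable Fixed Points}

The constructions use saw-tooth functions in the following form.

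\begin{definition}
A \textbf{$p$-fold} is a continuous function $s:\R\to\R$ together with $p$ disjoint open subintervals of $(0,1)$, its \textbf{branches}, each of which $s$ maps affinely onto $(0,1)$. It is \textbf{uniform} if the branches have equal length. It is \textbf{realized by $m$ neurons} if $s(y)=c_0+\sum_{j=1}^mc_j\phi(v_jy+u_j)$ and no $v_jy+u_j$ is a breakpoint when $y$ lies in a branch.
\end{definition}

Composing a $p$-fold and a $q$-fold gives a $pq$-fold, which is uniform if both are.

\begin{lemma}\label{lem:folds}
With $m\ge1$ neurons one can realize
\begin{enumerate}
\item[(i)] a uniform $m$-fold, for every $\phi$;
\item[(ii)] a uniform $p$-fold with $p\ge km/2$, and with $p=k+1$ if $m=1$, for $\phi=\zeta_k$;
\item[(iii)] a $k\lfloor m/3\rfloor$-fold, for every $\phi$, provided $m\ge3$.
\end{enumerate}
\end{lemma}

Folding all $\rho$ coordinates produces many fixed points, but these repel. To obtain attractive ones, we keep one coordinate $t$ unfolded and use the others as a shift register. A copy of $t$ travels $\rho-1$ times around the cycle and once more through a chosen block, and it is folded in every layer it meets. The result is then fed back into $t$ with a small gain.

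\begin{proposition}\label{prop:build}
Fix an architecture and an activation. Networks with these data exist as follows.
\begin{enumerate}
\item If $\lfloor n_\nu/\rho\rfloor$ neurons realize a $p_\nu$-fold for each $\nu$, some network has at least $\prod_\nu p_\nu^\rho$ isolated fixed points.
\end{enumerate}
Now let $B$ be empty, or a block whose widths all exceed $\rho$. Put $e_\nu=\rho$ for $\nu\in B$ and $e_\nu=\rho-1$ otherwise. Suppose that $\lfloor(n_\nu-1)/e_\nu\rfloor$ neurons realize a $p_\nu$-fold whenever $e_\nu>0$. Set $p_\nu=1$ if $e_\nu=0$, and $N=\prod_\nu p_\nu^{e_\nu}$.
\begin{enumerate}
\setcounter{enumi}{1}
\item Some network $f$ has $|\afix(f)|\ge N/2$.
\item If the folds are uniform, then $|\sfix(\bS\circ f\circ\bS^{-1})|\ge16^{-\rho}N$ for some network $f$ and some invertible matrix $\bS$.
\item If the folds are uniform, then some network $f$ has $|\sfix(f)|\ge16^{-\rho}N/p_L^{e_L}$.
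\end{enumerate}
\end{proposition}

Unlike attractivity, the condition $\Vert\Jac_f\Vert<1$ depends on the coordinates. Conjugation by $\bS$ amounts to changing $\bW_1$ and appending a linear output layer. The example in \cite{beise} also ends in a linear layer.

\begin{theorem}\label{th:stable}
In cases (i) and (ii) of Theorem~\ref{th:lower}, there are networks $f,\tilde f$ with the given architecture and activation, and an invertible matrix $\bS$, such that
\[
 |\sfix(\bS\circ f\circ\bS^{-1})|\ge96^{-\rho L}M^*,\qquad |\sfix(\tilde f)|\ge96^{-\rho L}M^*/w_L^{\rho}.
\]
\end{theorem}

For ReLU networks with $\rho=d$ we have $w_L=1$, so no output layer is needed. The statements of this section are proved in Section~\ref{sec:proofs}.

\section{Numerical comparison}

We evaluate the bounds for three architectures:
\begin{enumerate}
\item[(A)] a ReLU autoencoder with $L=4$, all widths $100$, and ranks $100,100,2,100$;
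\item[(B)] a ReLU network with $L=10$, all widths $100$, and all ranks $2$;
\item[(C)] a network with activation $\zeta_9$, $L=20$, and all widths and ranks $3$.
\end{enumerate}
The table lists rounded decimal logarithms. Its last two columns are the numbers guaranteed by parts 2 and 1 of Proposition~\ref{prop:build}.
\begin{center}
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{upper bounds on $|\afix(f)|$}&\multicolumn{2}{c}{constructed fixed points}\\
 &\eqref{eq:old}&Theorem~\ref{th:upper}&attractive&isolated\\ \hline
(A)&67.6&14.8&13.2&13.6\\
(B)&37.0&23.3&21.0&34.0\\
(C)&60.0&51.3&39.7&60.0
\end{tabular}
\end{center}
In (B) and (C), the new bound lies far below the attainable number of isolated fixed points. No improved estimate of the number of linear regions could therefore yield it. For general $L$ and width $n\ge3$ in (B), we obtain
\[
 \tfrac12\big\lfloor\tfrac{n-1}2\big\rfloor^2(n-1)^{L-1}\le\max_f|\afix(f)|\le2Ln^2(n+1)^{L-1}.
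\]
The growth per layer thus lies between $n-1$ and $n+1$, while \eqref{eq:old} allows about $n^2/2$.

\section{Conclusion}

The maximal number of fixed points is governed by the widths and the smallest rank. The maximal number of attractive fixed points also depends on where that rank occurs. Three gaps remain: the constant in $C^{\rho L}$, one factor $k$ when all widths equal $\rho$, and the contribution of the last layer to $|\sfix(f)|$ when no linear output layer is allowed.

\section{Auxiliary Results and Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For part 1 we use induction on $n$. The cases $n=0$ and $j=0$ are trivial, and a constant coordinate can be deleted. So let the last coordinate be non-constant on $E$. The patterns of the first $n-1$ coordinates split $E$ into at most $\numb_j(n-1,k)$ convex sets. If the last coordinate splits such a set into $s+1$ parts, then by convexity the set meets at least $s$ of the $k$ slices $\{\bz\in E:\bz^{(n)}=b_i\}$. Each slice has dimension at most $j-1$, so it meets at most $\numb_{j-1}(n-1,k)$ of the sets. Now apply \eqref{eq:rec}.

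Part 2 follows by induction on the number of layers. On the convex set of inputs with a given pattern, the next pre-activation is affine, so it ranges within an affine subspace of dimension at most $j$, and part 1 applies. Prescribing its pattern imposes linear inequalities and makes $\Act$ affine.
\end{proof}

We next pass to dimension $\rho$. For each bottleneck $a$, factor $\bW_a=\bU_a\bV_a$ with $\bU_a\in\R^{n_a\times\rho}$ injective. Let $B_1,\dots,B_\ell$ be the blocks in cyclic order. To the block $B_i=\{a,\dots,a'\}$ we associate
\[
 G_i:\R^\rho\to\R^\rho,\qquad G_i(\by)=\bV_{a'+1}\,(\hi_{a'}\circ\dots\circ\hi_{a+1})\big(\Act(\bU_a\by+\bu_a)\big).
\]
The map $F:=G_\ell\circ\dots\circ G_1$ uses every layer once. The following lemma is the classical commutativity property of fixed points.

\begin{lemma}\label{lem:rotate}
There is a homeomorphism from $\fix(f)$ onto $\fix(F)$ that takes $\afix(f)$ onto $\afix(F)$.
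\end{lemma}
\begin{proof}
Let $a$ be the first layer of $B_1$. Cutting $f$ between $\bV_a$ and $\bU_a$ gives continuous maps $\alpha,\beta$ with $f=\beta\circ\alpha$ and $F=\alpha\circ\beta$. They restrict to mutually inverse maps between the fixed point sets. They preserve attractivity because $F^{\circ(j+1)}=\alpha\circ f^{\circ j}\circ\beta$ and $f^{\circ(j+1)}=\beta\circ F^{\circ j}\circ\alpha$.
\end{proof}

Call $\by^*\in\fix(F)$ \textbf{expanding} if $F$ is affine near $\by^*$ and all eigenvalues of $\Jac_F(\by^*)$ have modulus greater than $1$. Attractivity allows orbits to move far away before they converge, so the next statement needs an argument. We use Sierpi\'nski's theorem \cite[Theorem 6.1.27]{engelking}: if a compact connected Hausdorff space is a union of countably many pairwise disjoint closed sets, then at most one of them is non-empty.

\begin{lemma}\label{lem:expand}
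An expanding fixed point is not attractive.
\end{lemma}
\begin{proof}
Suppose that $\by^*$ is expanding and attracts a closed ball $D$ of positive radius around it. Every orbit starting in $D$ eventually stays in the neighborhood of $\by^*$ where $F$ is affine and expanding. Since it converges, it must hit $\by^*$. The set $Z=F^{-1}(\by^*)\setminus\{\by^*\}$ is closed, because $F$ is injective near $\by^*$. Sorting points by their first hitting time partitions $D$ into the closed sets $\{\by^*\}$ and $D\cap(F^{\circ j})^{-1}(Z)$, $j\ge0$. At least two of them are non-empty, which contradicts Sierpi\'nski's theorem.
\end{proof}

Let $\Pi$ be the finite set of patterns of non-expanding fixed points of $F$, and choose one such point $\by_\pi$ for each $\pi\in\Pi$. For small $\varepsilon>0$, the closed intervals
\[
 K_0=I_0,\qquad K_j=I_j\cap[b_j+\varepsilon,\infty)\quad(1\le j\le k)
\]
are non-degenerate, and their union contains all pre-activation values of all the $\by_\pi$. We fix such an $\varepsilon$. The $K_j$ have $2k$ finite endpoints in total.

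Fix $\pi\in\Pi$. In every neuron $q$, replace $\phi$ by the affine function that agrees with it on $I_{\pi(q)}$. This turns $G_i$ into an affine map $G_i^\pi$. It turns the pre-activation of a neuron $q$ of $B_i$ into an affine function $z_q^\pi$ of the input to $B_i$. If $q$ belongs to layer $\nu$, then $z^\pi_q$ depends on $\pi$ only through the layers in $R_\nu$. Define the closed polyhedra
\[
 P_i=\{\by\in\R^\rho: z_q^\pi(\by)\in K_{\pi(q)}\text{ for all neurons $q$ of }B_i\}.
\]
By induction over the layers, an input from $P_i$ to $B_i$ has the pattern prescribed by $\pi$ and the pre-activations $z_q^\pi$. In particular, $G_i=G_i^\pi$ on $P_i$. Block indices are read modulo $\ell$.

\begin{lemma}\label{lem:witness}
There are an index $i$ and a point $\bp\in\partial P_i$ which, fed into $B_i$ and passed once around the cycle, produces the pattern $\pi$ in all $L$ layers.
\end{lemma}
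\begin{proof}
Put $\by_1=\by_\pi$ and $\by_{s+1}=G_s(\by_s)$. This sequence is periodic, and $\by_s\in P_s$ by the choice of $\varepsilon$. If $\by_s\in\partial P_s$ for some $s$, we are done.

Otherwise $F$ agrees near $\by_1$ with the affine map $G_\ell^\pi\circ\dots\circ G_1^\pi$. As $\by_1$ is not expanding, the linear part $\Jac$ of this map has an eigenvalue of modulus at most $1$. The real or the imaginary part of an eigenvector is then a real vector $\bv\neq0$ for which $(\Jac^j\bv)_{j\ge0}$ is bounded. For $\lambda\in\R$, the orbit of $\by_1+\lambda\bv$ under $G_1^\pi,G_2^\pi,\dots$ has the form $\by_s+\lambda\bv_s$, where $\bv_1=\bv$ and $(\bv_s)$ is bounded. Consider the closed set
\[
 \Lambda=\{\lambda\in\R:\by_s+\lambda\bv_s\in P_s\text{ for all }s\ge1\}.
\]
It contains $0$. It is not all of $\R$, because $\bU_a\bv\ne0$ for the first layer $a$ of $B_1$, and no $K_j$ equals $\R$. Choose $\lambda\in\partial\Lambda$. Then
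\[
 \inf_{s\ge1}\operatorname{dist}(\by_s+\lambda\bv_s,\partial P_s)=0,
\]
since otherwise the boundedness of $(\bv_s)$ would make $\lambda$ an interior point of $\Lambda$.

The points $\by_s+\lambda\bv_s$ are bounded. Hence there is a sequence of indices $s$, possibly with repetitions and all congruent to one $i$ modulo $\ell$, along which they converge to a point $\bp\in\partial P_i$. The orbit of each of them under $G_i^\pi,G_{i+1}^\pi,\dots$ runs through the closed sets $P_i,P_{i+1},\dots$, and by continuity so does the orbit of $\bp$. It is therefore also the orbit of $\bp$ under $G_i,G_{i+1},\dots$, and it has the pattern $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemma~\ref{lem:rotate} we may replace $f$ by $F$ when counting components and attractive fixed points. By Lemma~\ref{lem:count}, $F$ has at most $\prod_\nu\numb_\rho(n_\nu,k)$ patterns, and the fixed points with a given pattern form a convex set. This proves \eqref{eq:up1}. It also shows that distinct isolated fixed points have distinct patterns. With Lemma~\ref{lem:expand} we get $|\afix(F)|\le|\Pi|$.

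It remains to show $|\Pi|\le\Sigma$. For $\pi\in\Pi$ take $i$ and $\bp$ from Lemma~\ref{lem:witness}. Since $\bp\in\partial P_i$, there is a neuron $q$ of $B_i$ such that $z_q^\pi$ is non-constant and $c=z_q^\pi(\bp)$ is an endpoint of $K_{\pi(q)}$. We count the patterns $\pi$ for which $q$ lies in a given layer $\nu$.

By Lemma~\ref{lem:count}, there are at most $\prod_{\mu\in R_\nu}\numb_\rho(n_\mu,k)$ possibilities for the restriction of $\pi$ to $R_\nu$. There are at most $2kn_\nu$ possibilities for $(q,c)$. These data determine the hyperplane $H=\{z_q^\pi=c\}\subset\R^\rho$, which contains $\bp$. They also determine the affine map $\R^\rho\to\R^{n_\nu}$ whose components are the functions $z^\pi_{q'}$ of layer $\nu$. The image $E$ of $H$ under this map has dimension at most $\rho-1$ and a constant coordinate, and it contains the pre-activation of $\bp$ in layer $\nu$. This leaves at most $\numb_{\rho-1}(n_\nu-1,k)$ possibilities for $\pi$ in layer $\nu$.

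Once this part of $\pi$ is fixed too, the output of layer $\nu$ at $\bp$ lies in a known affine subspace of dimension at most $\rho-1$. It then passes through the layers outside $R_\nu\cup\{\nu\}$, which are consecutive on the cycle, and produces the rest of $\pi$. By Lemma~\ref{lem:count} this leaves at most $\prod_{\mu\notin R_\nu\cup\{\nu\}}\numb_{\rho-1}(n_\mu,k)$ possibilities. Multiplying, and summing over $\nu$, gives $|\Pi|\le\Sigma$.
\end{proof}

The proof shows more: all but at most $\Sigma$ components of $\fix(F)$ are single expanding points. We now turn to the constructions.

\begin{proof}[Proof of Lemma~\ref{lem:folds}]
Let $Z_p$ be the saw-tooth on $[0,1]$ that interpolates the values $0,1,0,\dots$ linearly between the points $0,\frac1p,\frac2p,\dots,1$. One neuron working inside a piece of $\phi$ with non-zero slope, together with $c_0$, yields any affine function on $[0,1]$. To realize $Z_p$, it thus suffices to match its slope jumps with $m-1$ neurons.

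(i) For small $\varepsilon>0$ and $1\le j<m$, the function $\phi(b_1+\varepsilon(y-j/m))$ has $j/m$ as its only breakpoint in $[0,1]$. A linear combination of these functions has the slope jumps of $Z_m$.

(ii) For $m=1$ use $\zeta_k((k+1)y)$. For $m\ge2$ put $p=k(m-1)+1\ge km/2$. Then $\sum_{j=0}^{m-2}(-1)^{jk}\zeta_k(py-jk)$ has the slope jumps of $Z_p$.

(iii) Let $\Delta_i\ne0$ be the slope jump of $\phi$ at $b_i$. Then
\[
 \phi(y-\varepsilon)-2\phi(y)+\phi(y+\varepsilon)=\sum_{i=1}^k\Delta_i\max\{0,\varepsilon-|y-b_i|\}.
\]
Add the translates of this function by $2j\varepsilon$ for $0\le j<\lfloor m/3\rfloor$. For small $\varepsilon$, the sum consists of $k\lfloor m/3\rfloor$ non-overlapping hats. At least half of them have the same sign, and after multiplication by a constant these have height at least $1$. Each of them then provides two branches, on which no neuron meets a breakpoint. An affine substitution moves all branches into $(0,1)$.
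\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:build}]
At every fixed point constructed below, no pre-activation value is a breakpoint and $1$ is not an eigenvalue of the Jacobian. Such fixed points persist under small changes of the weights, as do strict bounds on the spectral radius or on a norm of their Jacobians. A matrix of rank at most $\rho_\nu$ is a limit of matrices of rank $\rho_\nu$. It therefore suffices to achieve ranks at most $\rho_\nu$.

All our networks are assembled in the same way. For each layer we choose a map $\Theta_\nu$ that applies a fold to each of its coordinates, using at most $n_\nu$ neurons in total. Then $\Theta_\nu=\beta_\nu\circ\Act\circ\alpha_\nu$ with affine maps $\alpha_\nu,\beta_\nu$, where spare neurons receive a constant that is not a breakpoint. We also choose affine maps $\omega_\nu$ from the output space of $\Theta_{\nu-1}$ to the input space of $\Theta_\nu$, and put
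\[
 \bW_\nu\bx+\bu_\nu:=(\alpha_\nu\circ\omega_\nu\circ\beta_{\nu-1})(\bx),\qquad
 \Psi:=\Theta_L\circ\omega_L\circ\dots\circ\Theta_1\circ\omega_1 ,
\]
with $\beta_0=\beta_L$. The maps $f$ and $\Psi$ have the same factors in cyclically shifted order. As in Lemma~\ref{lem:rotate}, a cyclic shift induces a bijection between the fixed point sets. Where the factors are differentiable, it preserves the non-zero eigenvalues of the Jacobians.

\medskip\noindent\emph{Part 1.} Let $\Theta_\nu$ apply the $p_\nu$-fold to each of $\rho$ coordinates. Let $\omega_1$ act as $y\mapsto3y-1$ on each coordinate, and let the other $\omega_\nu$ be the identity. All ranks are at most $\rho$. A cyclic shift of $\Psi$ acts on each coordinate as $3g-1$, where $g$ is a $\prod_\nu p_\nu$-fold. The function $3g-1$ maps every branch affinely onto $(-1,2)$. So it has a fixed point in every branch, with slope of modulus at least $3$. Taking products gives the claim.

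\medskip\noindent\emph{Part 2.} Let $\Theta_\nu$ act on $\R^{1+e_\nu}$. On the first coordinate $t$ it uses one neuron, which realizes the identity on $(0,1)$. To each other coordinate it applies the $p_\nu$-fold. For a parameter $\eta$ define
\begin{align*}
 \iota(t,y_1,\dots,y_{\rho-1})&=(t,t,y_1,\dots,y_{\rho-1}),\\
 \kappa(t,y_1,\dots,y_\rho)&=\big(t-\eta(y_\rho-\tfrac12),\,y_1,\dots,y_{\rho-1}\big).
\end{align*}
Take $\omega_\nu=\iota$ where the cycle enters $B$, and $\omega_\nu=\kappa$ where it leaves $B$. If $B$ contains all layers, these places coincide and we take $\iota\circ\kappa$. If $B$ is empty, we take $\omega_1=\kappa\circ\iota$. All other $\omega_\nu$ are identities. If $\nu\in B$ is not a bottleneck, then $\bW_\nu$ has rank at most $\rho+1\le\rho_\nu$. In all other cases $\omega_\nu$ factors through $\R^\rho$, so the rank is at most $\rho$.

Let $\sigma$ be the composition of the folds of $B$, and $\tau$ that of the folds of the other layers, both in cyclic order. An empty composition is the identity. Write $y_0=t$. One turn around the cycle, started just before $\iota$, is the map
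\begin{equation}\label{eq:turn}
 (t,y_1,\dots,y_{\rho-1})\mapsto\Big(t-\eta\big(\sigma(y_{\rho-1})-\tfrac12\big),\ \tau(\sigma(y_0)),\dots,\tau(\sigma(y_{\rho-2}))\Big),
\end{equation}
as long as the first coordinates on both sides lie in $(0,1)$. For $\rho=1$ only the first coordinate is present.

The function $g=\sigma\circ(\tau\circ\sigma)^{\circ(\rho-1)}$ is an $N$-fold. Each of its branches contains one $t$ with $g(t)=\frac12$, and $y_j=(\tau\circ\sigma)^{\circ j}(t)$ completes this $t$ to a fixed point of \eqref{eq:turn}. These $N$ points do not depend on $\eta$, and at each of them all folds are evaluated inside branches. By the chain rule, the Jacobian of \eqref{eq:turn} there has the characteristic polynomial
\[
 \lambda^{\rho-1}(\lambda-1)+\theta,\qquad\theta=\eta\,g'(t).
\]
For small $\theta>0$, one root is $1-\theta+O(\theta^2)$ and the others are close to $0$, so all roots lie in the open unit disc. Choose $|\eta|$ small, with the sign that makes $\theta>0$ for at least half of the points. The corresponding fixed points of $f$, at least $N/2$ in number, have Jacobians of spectral radius less than $1$. Hence they are attractive.

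\medskip\noindent\emph{Part 3.} At most two of the $\omega_\nu$ differ from the identity. They divide the $\Theta_\nu$ in $\Psi$ into at most three runs, each of which preserves $t$ and applies a uniform fold to at most $\rho$ coordinates. The slope of a uniform fold on its branches is constant up to sign. So $\Jac_\Psi$ takes at most $8^\rho$ values at the attractive fixed points just found. At least $16^{-\rho}N$ of them share one value $\bA$, whose spectral radius is less than $1$.

Let $\bC$ be the linear part of $\beta_L$. At the corresponding fixed points of $f$, we have $\Jac_f=\bG\bC$ with $\bC\bG=\bA$, where $\bG$ depends on the point. The quadratic form $Q(\by)=\sum_{j\ge0}\Vert\bA^j\by\Vert^2$ satisfies $Q(\bA\by)=Q(\by)-\Vert\by\Vert^2$. Choose $\delta>0$ with $\delta\Vert\bG\Vert^2\le1$ for these finitely many $\bG$, and choose an invertible $\bS$ with $\Vert\bS\bx\Vert^2=Q(\bC\bx)+\delta\Vert\bx\Vert^2$. For $\bx\ne0$,
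\[
 \Vert\bS\Jac_f\bx\Vert^2=Q(\bC\bx)-\Vert\bC\bx\Vert^2+\delta\Vert\bG\bC\bx\Vert^2\le Q(\bC\bx)<\Vert\bS\bx\Vert^2 .
\]
Thus $\Vert\bS\Jac_f\bS^{-1}\Vert<1$ at all these points.

\medskip\noindent\emph{Part 4.} Carry out the construction of part 3 with the identity $1$-fold in layer $L$. This gives $f$, $\bS$ and a finite set $X$ of at least $16^{-\rho}N/p_L^{e_L}$ fixed points. All of them have the same pattern in layer $L$. Near $X$ we therefore have $f=A\circ\hi_{L-1}\circ\dots\circ\hi_1$ with a single affine map $A$ of rank at most $\rho_L$.

Let $b$ be interior to a piece of $\phi$ with non-zero slope, and let $\bc=(\phi(b),\dots,\phi(b))$. There is an affine map $\chi$ with $\chi(\bc)=(b,\dots,b)$ such that $\Act\circ\chi$ is the identity near $\bc$. Put $\psi(\bx)=\bc+\varepsilon\bS\bx$. For small $\varepsilon>0$, the map
\[
 \Act\circ\chi\circ\psi\circ A\circ\hi_{L-1}\circ\dots\circ\hi_1\circ\psi^{-1}
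\]
agrees with $\psi\circ f\circ\psi^{-1}$ near $\psi(X)$. It is a network of the form \eqref{eq:net} with ranks at most $\rho_\nu$. It fixes the points of $\psi(X)$ and has the Jacobians $\bS\Jac_f\bS^{-1}$ there, so these points are stable.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:lower} and~\ref{th:stable}]
Let $m$ be one of the neuron numbers $\lfloor n_\nu/\rho\rfloor$ and $\lfloor(n_\nu-1)/e_\nu\rfloor$ in Proposition~\ref{prop:build}. Then $m\ge1$ and $n_\nu\le\rho(m+1)\le2\rho m$. If $n_\nu>3\rho$, then also $m\ge3$ and
\[
 n_\nu\le3\rho\big(\lfloor m/3\rfloor+1\big)\le6\rho\lfloor m/3\rfloor .
\]
In each of the cases (i)--(iii), the corresponding part of Lemma~\ref{lem:folds} thus supplies folds with $p_\nu\ge w_\nu/6$. They are uniform in cases (i) and (ii). Part 1 of Proposition~\ref{prop:build} now gives at least $6^{-\rho L}\Mf$ isolated fixed points.

If all widths equal $\rho$, every block is one layer with $w_\nu=k$, and we take $B=\emptyset$. Otherwise let $B$ attain the maximum in $\Ma$. We check that all its widths exceed $\rho$. In a block with at least two layers, each layer is the source or the target of a weight matrix of rank greater than $\rho$. A block that contains a layer of width $\rho$ therefore consists of that layer alone, and its product of the $w_\nu$ equals $k$. A block that contains a wider layer has a larger product. So $B$ is admissible in Proposition~\ref{prop:build}.

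In both cases $\prod_\nu w_\nu^{e_\nu}=M^*$. Hence $N\ge6^{-\rho L}M^*$ and $N/p_L^{e_L}\ge6^{-\rho L}M^*/w_L^\rho$. Parts 2--4 of the proposition give the remaining claims.
\end{proof}

\end{document}
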